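# A SHORT PROOF OF STRONG CONJUGATE DUALITY FOR HOMOGENEOUS CONCAVE VECTOR MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong duality theorem of Thang and Truong. The theorem concerns nonzero increasing continuous concave homogeneous criteria, each depending on its own block of variables, over a compact convex subset of the nonnegative orthant. It states that every positive weakly Pareto efficient point, primal or dual, has a feasible partner with which it satisfies the duality equation. Each half follows from one separating hyperplane and one substitution, without subgradients, multiplier rules, biconjugation or the bipolar theorem. The feasible set need not be normal, and positivity can be dropped in the dual half.

## 1. Introduction

Thach's conjugate of a function $f:\mathbb R^n_+\to\mathbb R_+$ is

$$f^*(p)=\frac{1}{\sup\{f(x):\ x\ge 0,\ p\cdot x\le 1\}},\qquad p\in\mathbb R^n_+, \tag{1.1}$$

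with the conventions $1/\infty=0$ and $1/0=\infty$. It was applied to Leontief production problems in [6]. Thach and Thang treated vector maximization with polyhedral concave homogeneous criteria in [8], where weak efficiency is described by a duality equation. Related schemes appear in [7], for homogeneous cost minimization, and in [9]. Thang and Truong [10] extended the results of [8] to increasing continuous concave homogeneous criteria. Their main result is the strong duality theorem [10, Theorem 2.11], which has a primal half and a dual half.

For the primal half, they separate the feasible set from the set of strictly better points. They then use a multiplier rule to decompose the separating vector into supergradients, prove Euler's identity for these, and compute the conjugates at them. They obtain the dual half by symmetry. That step rests on the identity $f^{**}=f$, on a bipolar theorem for the feasible set, and on the dual data inheriting the primal hypotheses.

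We keep the first separation and remove the rest. The conjugate $f^*(p)$ is the infimal cost of one unit of output at prices $p$. Substituting multiples of unit-output vectors into the separation inequality therefore bounds the conjugates directly. For the dual half we apply the same substitution to a second convex set, again in the *primal* space. Thus we never need the symmetry of the scheme, or even the continuity or concavity of $f^*$. The only result we quote is the separation theorem in $\mathbb R^n$.

The ingredients are classical. The unit cost function belongs to Shephard's duality between cost and production [5], and is also studied as the dual antinorm [3]. Separating feasible points from preferred points, and then minimizing cost one block at a time, is the method of Arrow [1] and Debreu [2] for the second welfare theorem. Our contribution is the resulting direct proof of both halves. Our comparison is with [10], the only proof in this generality known to us; we have not consulted the full texts of [6]–[9].

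Section 2 gives the cost formula and the duality theorems, the main one being Theorem 2.3. Section 3 recovers the application in [10] to optimization over the weakly efficient set.

## 2. Conjugate Duality

### 2.1. Conjugate Duality for Scalar-Maximization Problems

Vector inequalities are coordinatewise, and $x$ is *positive*, written $x>0$, if all its coordinates are positive. A set $C\subset\mathbb R^n_+$ is *normal* if $0\le y\le x\in C$ implies $y\in C$, and *conormal* if $y\ge x\in C$ implies $y\in C$.

By a *production function* we mean a function $f:\mathbb R^n_+\to\mathbb R_+$, not identically zero, that is continuous, concave, increasing ($x\le y$ implies $f(x)\le f(y)$) and homogeneous ($f(tx)=tf(x)$ for $t\ge0$). Throughout, $X\subset\mathbb R^n_+$ is nonempty, compact and convex, and

$$P=\{p\ge0:\ p\cdot x\le1\ \text{ for all }x\in X\}.$$

In [10, Section 2] the set $X$ is also assumed normal, which we do not need. The scalar primal and dual problems are

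$$\max\{f(x):x\in X\},\qquad \max\{f^*(p):p\in P\}. \tag{2.1}$$

The following cost formula is an equivalent form of [10, Theorem 2.1]. It comes straight from the definition.

**Lemma 2.1.** *Let $f$ be a production function and $S=\{z\ge0:f(z)=1\}$. For every $p\ge0$,*

$$f^*(p)=\inf_{z\in S}p\cdot z. \tag{2.2}$$

*Moreover, $f(x)f^*(p)\le p\cdot x$ for all $x\ge0$, and $f^*(p)>0$ if $p>0$.*

*Proof.* By homogeneity, $S$ is nonempty and the points where $f>0$ are the points $tz$ with $t>0$ and $z\in S$. At such a point $f=t$, and the constraint in (1.1) reads $t\le1/(p\cdot z)$. So the supremum in (1.1) is $\sup_{z\in S}1/(p\cdot z)$, which gives (2.2).

The inequality is trivial if $f(x)=0$, and otherwise follows by taking $z=x/f(x)$. If $p>0$, the supremum in (1.1) is over a compact set and is therefore finite. □

The duality theorem for (2.1) will be a special case of the vector theorem; see Corollary 2.5.

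### 2.2. Duality for Vector-Maximization Problems

Let $n=n_1+\dots+n_k$, and write vectors in blocks, $x=(x^1,\dots,x^k)$ with $x^i\in\mathbb R^{n_i}$. For each $i$, let $f_i$ be a production function on $\mathbb R^{n_i}_+$ and put $S_i=\{z^i\ge0:f_i(z^i)=1\}$. The primal and dual problems are

$$\big(f_1(x^1),\dots,f_k(x^k)\big)\to\max,\qquad x\in X, \tag{2.3}$$

$$\big(f_1^*(p^1),\dots,f_k^*(p^k)\big)\to\max,\qquad p\in P. \tag{2.4}$$

A feasible point is *weakly Pareto efficient* if no feasible point is strictly better in all $k$ criteria. The *duality equation* is

$$\sum_{i=1}^k f_i(\bar x^i)f_i^*(\bar p^i)=1. \tag{2.5}$$

We begin with weak duality (cf. [8], [10]).

**Theorem 2.2.** *For all $x\in X$ and $p\in P$,*

$$\sum_{i=1}^k f_i(x^i)f_i^*(p^i)\le1. \tag{2.6}$$

*If $\bar x\in X$ and $\bar p\in P$ satisfy (2.5), then both are weakly Pareto efficient.*

*Proof.* By Lemma 2.1, the sum is at most $\sum_i p^i\cdot x^i=p\cdot x\le1$. If (2.5) holds, some term has both factors positive. Replacing $\bar x$ or $\bar p$ by a strictly better feasible point would then violate (2.6). □

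We use the **separation theorem** in the following form [4, Theorem 11.3 and Corollary 11.4.2]. If a nonempty convex set $C$ is disjoint from the nonempty compact convex set $X$, there is $u\ne0$ such that

$$\max_{x\in X}u\cdot x\ \le\ \inf_{z\in C}u\cdot z. \tag{2.7}$$

If $C$ is closed, $u$ can be chosen so that the inequality is strict. Note that $u\ge0$ when $C$ is conormal, since otherwise the infimum would be $-\infty$.

**Theorem 2.3** (Strong duality, [10, Theorem 2.11]). *Let $f_1,\dots,f_k$ be production functions, and let $X\subset\mathbb R^n_+$ be nonempty, compact and convex.*

*(a) If $\bar x>0$ is weakly Pareto efficient for (2.3), then (2.5) holds for some $\bar p\in P$.*

*(b) If $\bar p>0$ is weakly Pareto efficient for (2.4), then (2.5) holds for some $\bar x\in X$.*

*Proof.* By (2.6), it suffices in each case to make the sum in (2.5) at least $1$.

(a) Put $a_i=f_i(\bar x^i)$. The set

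$$C=\{z\ge0:\ f_i(z^i)>a_i\ \text{ for all }i\}$$

is nonempty, convex and conormal, and it misses $X$ by weak efficiency. Take a nonzero $u\ge0$ as in (2.7). Then $\alpha=\max_{x\in X}u\cdot x\ge u\cdot\bar x>0$. So $\bar p=u/\alpha$ lies in $P$, and $\bar p\cdot z\ge1$ on $C$.

For any $z^1\in S_1,\dots,z^k\in S_k$ and $\varepsilon>0$, the vector with blocks $(a_i+\varepsilon)z^i$ lies in $C$. Hence

$$\sum_{i=1}^k(a_i+\varepsilon)\,\bar p^i\cdot z^i\ge1.$$

Let $\varepsilon\to0$, and then take the infimum over each $z^i$. By (2.2), $\sum_i a_if_i^*(\bar p^i)\ge1$.

(b) Put $b_i=f_i^*(\bar p^i)$, which is positive by Lemma 2.1. We must show that $X$ meets

$$C=\Big\{z\ge0:\ \sum_{i=1}^k b_if_i(z^i)\ge1\Big\}.$$

This set is nonempty, closed, convex and conormal. If it misses $X$, then (2.7) holds strictly for some $u\ge0$. Both sides are nonnegative, so dividing $u$ by a number strictly between them gives $p\in P$ with $\lambda=\inf_{z\in C}p\cdot z>1$.

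For any $i$ and $z^i\in S_i$, the vector with $i$-th block $z^i/b_i$ and all other blocks zero lies in $C$. Hence $p^i\cdot z^i\ge\lambda b_i$. By (2.2),

$$f_i^*(p^i)\ge\lambda b_i>f_i^*(\bar p^i)\qquad\text{for all }i,$$

which contradicts the weak efficiency of $\bar p$. □

This completes the proof of the main theorem. The same argument allows weaker positivity hypotheses.

**Corollary 2.4.** *Theorem 2.3(a) holds for every weakly Pareto efficient $\bar x$, provided that $X$ contains a positive vector. Theorem 2.3(b) holds for every weakly Pareto efficient $\bar p$, with no positivity assumption.*

*Proof.* In (a), positivity served only to give $\alpha>0$, and any positive vector of $X$ does this.

In (b), some $b_i$ may now vanish. They cannot all vanish: since $X$ is bounded, $P$ contains a positive vector, and by Lemma 2.1 that vector would be strictly better than $\bar p$. So $C$ is still nonempty. Since $X$ is bounded and $C\subset\mathbb R^n_+$, strict inequality in (2.7) survives the addition of a small positive vector to $u$. We may therefore take $p>0$. Then $f_i^*(p^i)>b_i$ follows from Lemma 2.1 when $b_i=0$, and as before when $b_i>0$. □

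For $k=1$, weak efficiency is optimality, and we recover the scalar theorem [10, Theorem 2.6].

**Corollary 2.5.** *Let $f$ be a production function, $\bar x\in X$ and $\bar p\in P$. Then $\bar x$ and $\bar p$ solve the respective problems in (2.1) if and only if $f(\bar x)f^*(\bar p)=1$.*

*Proof.* The equation implies optimality by Theorem 2.2. If both points are optimal, Corollary 2.4 and (2.6) give $x\in X$ with $1=f(x)f^*(\bar p)\le f(\bar x)f^*(\bar p)\le1$. □

**Example 2.6.** Positivity cannot be dropped entirely from the primal half. Take $k=1$, $X=\{0\}\times[0,1]$ and $f(x)=x_2+\sqrt{x_1x_2}$. The point $\bar x=(0,1)$ is optimal with value $1$, and $P=\mathbb R_+\times[0,1]$. For $p\in P$ and small $t>0$, substituting $z=(t^2,1)/(1+t)$ in (2.2) gives

$$f^*(p)\le\frac{1+p_1t^2}{1+t}<1.$$

So no $p\in P$ satisfies the duality equation with $\bar x$.

## 3. Optimization over the Weakly Pareto Efficient Set

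We finish by deducing [10, Theorems 3.1 and 3.2]. Keep the assumptions of Section 2.2, and let $X_{WE}$ be the weakly Pareto efficient set of (2.3). For a continuous function $q:X\to(0,\infty)$ and for $p\ge0$, put

$$X(p)=\Big\{x\in X:\ \sum_{i=1}^k f_i(x^i)f_i^*(p^i)\ge1\Big\},\qquad \theta(p)=\max_{x\in X(p)}q(x),$$

where $\max\emptyset=0$.

**Theorem 3.1.** *Suppose that $X$ contains a positive vector. Then*

$$X_{WE}=\bigcup_{p\in P}X(p)\qquad\text{and}\qquad\max_{x\in X_{WE}}q(x)=\max_{p\in P}\theta(p).$$

*If $\bar p$ maximizes $\theta$ on $P$, then $X(\bar p)$ is nonempty, and every maximizer of $q$ on $X(\bar p)$ maximizes $q$ on $X_{WE}$.*

*Proof.* The first identity follows from Theorem 2.2 and Corollary 2.4.

The set $X_{WE}$ is nonempty, because it contains the maximizers of $f_1(x^1)$ on $X$. It is compact, because being strictly worse than a given point is an open condition. So $q$ attains a maximum $q^*>0$ on $X_{WE}$. By the first identity, $\theta\le q^*$ on $P$, with equality at any $p\in P$ for which $X(p)$ contains a maximizer, and such a $p$ exists. Finally, $\theta(\bar p)=q^*>0$ forces $X(\bar p)\ne\emptyset$, and a maximizer of $q$ on this subset of $X_{WE}$ has value $q^*$. □

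Each $X(p)$ is compact and convex, and by (2.2) it grows with $p$. Thus $\theta$ is increasing, and for concave $q$ each of its values is given by a convex program. This is the reduction to monotonic optimization obtained in [10].

## References

[1] K.J. Arrow, *An extension of the basic theorems of classical welfare economics*, Proc. Second Berkeley Symposium on Mathematical Statistics and Probability, University of California Press, 1951, 507–532.

[2] G. Debreu, *Theory of Value*, Wiley, New York, 1959.

[3] V.Yu. Protasov, *Antinorms on cones: duality and applications*, Linear Multilinear Algebra, **70** (2022).

[4] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[5] R.W. Shephard, *Cost and Production Functions*, Princeton University Press, 1953.

[6] P.T. Thach, *Dual preference in Leontief production problem and its extension*, Vietnam J. Math., **32** (2004), 209–218.

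[7] P.T. Thach, *Symmetric duality for homogeneous multiple-objective problems*, J. Optim. Theory Appl., doi:10.1007/s10957-011-9822-6.

[8] P.T. Thach and T.V. Thang, *Conjugate duality for vector-maximization problems*, J. Math. Anal. Appl., **376**(1) (2011), 94–102.

[9] T.V. Thang, *Conjugate duality and optimization over weakly efficient set*, Acta Math. Vietnam., **42** (2017).

[10] T.V. Thang and N.D. Truong, *Conjugate duality for concave maximization problems and applications*, Nonlinear Funct. Anal. Appl., **25**(1) (2020), 161–174.
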